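# A Short Proof of Convergence for Progressive Decoupling in Convex Problems of Bolza

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar has shown that an autonomous convex problem of Bolza and its dual can be solved together by progressive decoupling in time. His theorem assumes exact iterations, growth conditions on the Hamiltonian, and either attainability or finiteness conditions at the endpoints. We reprove it from a single identity for a perturbed duality gap. Summing that identity proves convergence, and averaging it proves that optimal arcs exist with no duality gap. The existence theory, optimality conditions and general convergence theorem behind the original proof are thereby no longer needed. The arcs are also seen to converge uniformly.

**Keywords:** *progressive decoupling, convex problems of Bolza, duality gap, Fenchel's inequality, existence of optimal arcs.*

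MSC classifications: 49M27, 49M29, 49N15, 65K10

## 1 Introduction

The states of a trajectory at different times are tied together by the requirement that the velocity be the derivative of the position. The algorithm of Rockafellar [14] suspends that requirement, minimizes separately at each instant, and then restores it by solving a linear differential equation. Our purpose is to give a short and self-contained proof that this works.

Fix an interval $[t_0,t_1]$ of length $\tau>0$. Let $\mathcal A$ be the space of *arcs*, the absolutely continuous functions $x:[t_0,t_1]\to\mathbb R^n$ with $\dot x\in\mathcal L^2$. Throughout, $L$ and $l$ are closed proper convex functions on $\mathbb R^n\times\mathbb R^n$. Their conjugates define

$$\widetilde L(p,q)=L^*(q,p),\qquad \widetilde l(p_0,p_1)=l^*(p_0,-p_1).$$

The primal and dual problems of Bolza are

$$(P)\qquad \text{minimize } J(x)=I(x)+l(x(t_0),x(t_1)),\quad\text{where } I(x)=\int_{t_0}^{t_1}L(x,\dot x)\,dt,$$

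$$(D)\qquad \text{maximize } -\widetilde J(p)=-\widetilde I(p)-\widetilde l(p(t_0),p(t_1)),\quad\text{where } \widetilde I(p)=\int_{t_0}^{t_1}\widetilde L(p,\dot p)\,dt,$$

both over $\mathcal A$. The gap $J(x)+\widetilde J(p)$ is never negative, as will be recalled below. We call $(x,p)$ an *optimal pair* if the gap is zero. Then $x$ solves $(P)$, $p$ solves $(D)$, and the optimal values agree.

The main theorem of [14], its Theorem 3.5, asserts convergence to an optimal pair under growth and endpoint conditions. It is restated in full as Theorem 3.5 below. The original proof draws on several theories:

- Optimal arcs come from the existence and duality theory in [11], supplemented by [15].
- The problems are translated into linkage problems by the conjugacy and subgradient rules for integral functionals in [8] and the optimality conditions in [9].
- Convergence is quoted from [13], which rests on Spingarn's partial inverse [17] and the proximal point algorithm [12].

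We replace all of these by one convex function $\Gamma(s,d)$ of two pairs of arcs, which equals the gap at $s$ when $d=0$. The iterates $s^k=(x^k,p^k)$ satisfy

$$\Gamma(s^{k+1},\,s^k-s^{k+1})=\langle s^{k+1},\,s^k-s^{k+1}\rangle . \tag{1.1}$$

Section 2 derives (1.1) and deduces convergence whenever an optimal pair exists. Section 3 obtains such a pair, under the hypotheses of [14], from (1.1) again. Section 4 compares the proofs and adds a converse. We take for granted only finite-dimensional convex analysis, the lemmas of Fatou and Gronwall, and basic facts about weak convergence in Hilbert space.

Several of the ideas have earlier sources. The algorithm, the embeddings (2.1) and the estimate (3.2) are from [14]. The function $\Gamma$ expresses the partial inverse through Fenchel's inequality, in the spirit of the variational principles of Brezis and Ekeland [3] and Ghoussoub [6]. The step from decreasing distances to weak convergence is Opial's [7]; Svaiter [18] gives a streamlined treatment of this kind for the closely related Douglas–Rachford method. Averaging iterates is classical for fixed points [1] and standard for gap estimates [2]. The use of Fenchel duality in a product space, followed by a quadratic test, is adapted from Simons and Zălinescu [16]. The contribution here is to combine these devices so that one identity carries the whole theorem, existence included.

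## 2 Following the duality gap along the iterations

Give $\mathcal H=\mathcal L^2\times\mathcal L^2\times\mathbb R^n\times\mathbb R^n$ its usual inner product, and embed arcs in it in two ways:

$$Ex=(x,\dot x,x(t_0),x(t_1)),\qquad Fp=(\dot p,p,p(t_0),-p(t_1)). \tag{2.1}$$

The space $\mathcal A$ is a Hilbert space under $\langle x,y\rangle=\langle Ex,Ey\rangle=\langle Fx,Fy\rangle$. Integration by parts says that

$$\langle Ex,Fp\rangle=0\quad\text{for all } x,p\in\mathcal A. \tag{2.2}$$

For $\zeta=(z,w,c_0,c_1)\in\mathcal H$, put

$$\Phi(\zeta)=\int_{t_0}^{t_1}L(z,w)\,dt+l(c_0,c_1),\qquad \Psi(\zeta)=\int_{t_0}^{t_1}L^*(z,w)\,dt+l^*(c_0,c_1).$$

Each integrand has an affine minorant, so these are convex functions with values in $(-\infty,\infty]$. Subtracting the minorant and applying Fatou's lemma along a.e. convergent subsequences shows that they are lower semicontinuous. Being convex, they are weakly lower semicontinuous. Fenchel's inequality for $L$ and for $l$ gives

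$$\Phi(\zeta)+\Psi(\eta)\ge\langle\zeta,\eta\rangle\quad\text{for all }\zeta,\eta\in\mathcal H. \tag{2.3}$$

Since $J(x)=\Phi(Ex)$ and $\widetilde J(p)=\Psi(Fp)$, the gap is nonnegative by (2.2) and (2.3).

**Algorithm 2.1** (progressive decoupling in time [14, Algorithm 3.4]). *Fix $r>0$ and any $x^0,p^0\in\mathcal A$. Given $x^k,p^k\in\mathcal A$, proceed as follows.*

(a) *For almost every $t$, let $(z^k(t),w^k(t))$ minimize*

$$L(z,w)-z\cdot\dot p^k(t)-w\cdot p^k(t)+\tfrac r2|z-x^k(t)|^2+\tfrac r2|w-\dot x^k(t)|^2,$$

*and let $(c_0^k,c_1^k)$ minimize*

$$l(c_0,c_1)-c_0\cdot p^k(t_0)+c_1\cdot p^k(t_1)+\tfrac r2|c_0-x^k(t_0)|^2+\tfrac r2|c_1-x^k(t_1)|^2 .$$

(b) *Put $\hat x=(u+v)/2$ and $\hat p=(u-v)/2$, where*

$$u(t)=e^{t_0-t}c_0^k+\int_{t_0}^t e^{\theta-t}(z^k+w^k)(\theta)\,d\theta,\qquad v(t)=e^{t-t_1}c_1^k+\int_t^{t_1}e^{t-\theta}(z^k-w^k)(\theta)\,d\theta .$$

(c) *Set $x^{k+1}=\hat x$ and $p^{k+1}=p^k-r\hat p$.*

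The formulas for $u$ and $v$ are the sum and difference of the two rows of the matrix formula [14, (3.8)]. In [14, (3.4)] the symbols $p^k$ and $\dot p^k$ are interchanged by a misprint. Step (a) has them in the order dictated by [14, (3.1)].

Each minimization in (a) has the form $\min_a\{h(a)-b\cdot a+\frac r2|a-a_0|^2\}$ with $h$ closed proper convex on $\mathbb R^{2n}$. The minimizer $a$ exists, is unique, and is a Lipschitz function of $(a_0,b)$. It satisfies $h(a)+h^*(b')=a\cdot b'$ for $b'=b+r(a_0-a)$; see [10, §31]. Hence $\zeta^k=(z^k,w^k,c_0^k,c_1^k)$ belongs to $\mathcal H$, and

$$\Phi(\zeta^k)+\Psi(\eta^k)=\langle\zeta^k,\eta^k\rangle\quad\text{for }\ \eta^k=Fp^k+r(Ex^k-\zeta^k). \tag{2.4}$$

In (b) we have $\dot u+u=z^k+w^k$ and $\dot v-v=w^k-z^k$, with $u(t_0)=c_0^k$ and $v(t_1)=c_1^k$. Thus $\hat x,\hat p\in\mathcal A$, and adding and subtracting the two equations gives

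$$\zeta^k=E\hat x+F\hat p. \tag{2.5}$$

For pairs of arcs $s=(x,p)$ and $d=(y,q)$, define an inner product and a *perturbed gap* by

$$\langle s,d\rangle=r\langle x,y\rangle+r^{-1}\langle p,q\rangle,\qquad \Gamma(s,d)=\Phi(Ex+r^{-1}Fq)+\Psi(Fp+rEy).$$

The function $\Gamma$ is convex and weakly lower semicontinuous, and $\Gamma(s,0)=J(x)+\widetilde J(p)$. Write $s^k=(x^k,p^k)$ and $d^k=s^k-s^{k+1}$.

**Proposition 2.2** (gap relations). *For all $s,d,s',d'\in\mathcal A\times\mathcal A$ and all $k$,*

$$\Gamma(s,d)+\Gamma(s',d')\ge\langle s,d'\rangle+\langle s',d\rangle, \tag{2.6}$$

$$\Gamma(s^{k+1},d^k)=\langle s^{k+1},d^k\rangle. \tag{2.7}$$

**Proof.** By (2.2),

$$\langle Ex+r^{-1}Fq,\;Fp'+rEy'\rangle=r\langle x,y'\rangle+r^{-1}\langle p',q\rangle. \tag{2.8}$$

Apply (2.3) to the two vectors on the left, do the same with the primed and unprimed letters exchanged, and add. This is (2.6).

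Now let $d^k=(y,q)$. By (2.5) and step (c), $\zeta^k=Ex^{k+1}+r^{-1}Fq$, and therefore $\eta^k=Fp^{k+1}+rEy$. So the left side of (2.4) is $\Gamma(s^{k+1},d^k)$, and by (2.8) the right side is $\langle s^{k+1},d^k\rangle$. □

**Theorem 2.3** (convergence when an optimal pair exists). *If an optimal pair exists, then there is an optimal pair $(\bar x,\bar p)$ such that $x^k\to\bar x$ and $p^k\to\bar p$ uniformly, while $\dot x^k\to\dot{\bar x}$ and $\dot p^k\to\dot{\bar p}$ weakly in $\mathcal L^2$.*

**Proof.** Let $s$ be any optimal pair, so that $\Gamma(s,0)=0$. Applying (2.6) to $(s,0)$ and $(s^{k+1},d^k)$ and using (2.7), we get $\langle s^{k+1}-s,d^k\rangle\ge0$. Hence

$$\|s^k-s\|^2\ge\|s^{k+1}-s\|^2+\|d^k\|^2 .$$

It follows that $\|s^k-s\|$ converges and that $d^k\to0$. Then $\Gamma(s^{k+1},d^k)\to0$ by (2.7). By lower semicontinuity, every weak cluster point $\bar s$ of the bounded sequence $\{s^k\}$ has $\Gamma(\bar s,0)\le0$, and so is an optimal pair.

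If $\bar s$ and $\bar s'$ are two such cluster points, then $\|s^k-\bar s\|^2-\|s^k-\bar s'\|^2$ converges, and hence so does $\langle s^k,\bar s-\bar s'\rangle$. Its limit equals both $\langle\bar s,\bar s-\bar s'\rangle$ and $\langle\bar s',\bar s-\bar s'\rangle$, which forces $\bar s=\bar s'$. Thus $s^k$ converges weakly to an optimal pair.

Differentiation and evaluation at a point are bounded linear maps on $\mathcal A$, so the derivatives converge weakly and the arcs converge pointwise. The arcs are equicontinuous, because $|x(t)-x(t')|\le\|x\|\,|t-t'|^{1/2}$, so they converge uniformly. □

## 3 Obtaining optimal arcs from the algorithm

It remains to show that the hypotheses of [14] provide an optimal pair. This question does not involve $r$, so we take $r=1$ until Theorem 3.5. Let $H(x,p)=\sup_y\{p\cdot y-L(x,y)\}$ be the Hamiltonian. The following is Assumption 2.1 of [14], with each pair of corresponding constants replaced by the larger one.

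**Assumption 3.1** (growth of the Hamiltonian). *There are constants $\sigma,\alpha,\beta>0$ and $\gamma$ such that, for all $x$ and $p$,*

$$-\tfrac\sigma2|x|^2-(\alpha|x|+\beta)|p|-\gamma\ \le\ H(x,p)\ \le\ \tfrac\sigma2|p|^2+(\alpha|p|+\beta)|x|+\gamma. \tag{3.1}$$

We use it only through the estimate

$$\min\{L(z,w),\widetilde L(z,w)\}\ge\frac{m^2}{2\sigma}-\beta|z|-\gamma,\quad\text{where } m=\max\{0,|w|-\alpha|z|\}. \tag{3.2}$$

To see this, note that $L(z,w)\ge\nu\cdot w-H(z,\nu)$ and $\widetilde L(z,w)\ge\nu\cdot w+H(\nu,z)$ for every $\nu$. Take $\nu$ of length $m/\sigma$ in the direction of $w$, and apply (3.1).

Let $C_L$ be the set of endpoint pairs $(x(t_0),x(t_1))$ of arcs with $I(x)<\infty$, and define $C_{\widetilde L}$ in the same way from $\widetilde I$. By (3.2), an absolutely continuous $x$ with $I(x)<\infty$ has $|\dot x|\le\alpha|x|+m$ with $m\in\mathcal L^2$, and similarly for $\widetilde I$. So these sets, and the problems themselves, are unchanged if $\mathcal L^1$ derivatives are admitted. The two alternative endpoint conditions, from Theorems 2.4 and 2.5 of [14], are these.

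**(A)** *Attainability:* $\operatorname{ri}C_L\cap\operatorname{ri}\operatorname{dom}l\ne\emptyset$ and $\operatorname{ri}C_{\widetilde L}\cap\operatorname{ri}\operatorname{dom}\widetilde l\ne\emptyset$.

**(B)** *Finiteness:* for some $a$, one of the functions $l(a,\cdot)$, $l(\cdot,a)$ is finite everywhere, and for some $\tilde a$, one of $\widetilde l(\tilde a,\cdot)$, $\widetilde l(\cdot,\tilde a)$ is finite everywhere.

We treat (B) first and then reduce (A) to it.

**Proposition 3.2** (coercivity of the gap). *Under Assumption 3.1 and* (B), *there is $M>0$ such that $\Gamma(s,d)\ge\|s\|-M(1+\|d\|)$ for all $s$ and $d$.*

**Proof.** We first find $M'>0$ such that

$$\Phi(Ex+\varepsilon)\ge\|x\|-M'(1+\|\varepsilon\|)\quad\text{for all } x\in\mathcal A,\ \varepsilon=(\varepsilon_1,\dots,\varepsilon_4)\in\mathcal H. \tag{3.3}$$

Suppose that $\widetilde l(\tilde a,\cdot)$ is finite; in the other case, exchange the roles of the two endpoints. Write $Ex+\varepsilon=(z,w,c_0,c_1)$, and define the function $m\in\mathcal L^2$ as in (3.2). Then

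$$|\dot x|\le\alpha|x|+m+\alpha|\varepsilon_1|+|\varepsilon_2|,\qquad |x(t_1)|\le|c_1|+|\varepsilon_4|.$$

Gronwall's lemma, run backward from $t_1$, bounds $\max|x|$ and then $\|\dot x\|_2$. It yields $K>0$, depending only on $\alpha$ and $\tau$, with

$$\|x\|\le K(\|m\|_2+|c_1|+\|\varepsilon\|). \tag{3.4}$$

Let $R>0$. Fenchel's inequality $l(c_0,c_1)\ge\tilde a\cdot c_0-\nu\cdot c_1-\widetilde l(\tilde a,\nu)$ and the estimate (3.2) give

$$l(c_0,c_1)\ge R|c_1|-|\tilde a||c_0|-\max_{|\nu|\le R}\widetilde l(\tilde a,\nu),$$

$$\int_{t_0}^{t_1}L(z,w)\,dt\ge R\|m\|_2-\tfrac\sigma2R^2-\beta\sqrt\tau\,\|z\|_2-\gamma\tau .$$

The maximum is finite because a finite convex function is continuous. Add these inequalities, put $\kappa=|\tilde a|+\beta\sqrt\tau$, and use (3.4). For a constant $C_R$ independent of $x$ and $\varepsilon$, we obtain

$$\Phi(Ex+\varepsilon)\ge(R/K-\kappa)\|x\|-(R+\kappa)\|\varepsilon\|-C_R .$$

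The choice $R=K(\kappa+1)$ proves (3.3).

Next, $\Psi(Fp+\varepsilon)$ is the functional $\Phi$, formed with $\widetilde L$ and $\widetilde l$, evaluated at $Ep+(\varepsilon_2,\varepsilon_1,\varepsilon_3,-\varepsilon_4)$. The same argument, using the finiteness condition on $l$, therefore bounds it below by $\|p\|-M''(1+\|\varepsilon\|)$. Adding the two bounds finishes the proof. □

**Proposition 3.3** (existence by averaging). *Under Assumption 3.1 and* (B), *an optimal pair exists.*

**Proof.** Run Algorithm 2.1. By (2.7),

$$2\Gamma(s^{k+1},d^k)=\|s^k\|^2-\|s^{k+1}\|^2-\|d^k\|^2 .$$

Average over $k=0,\dots,N-1$ and use the convexity of $\Gamma$:

$$\Gamma(\bar s_N,\bar d_N)\le\frac{\|s^0\|^2-\|s^N\|^2}{2N},\quad\text{where }\ \bar s_N=\frac1N\sum_{k=1}^Ns^k,\quad \bar d_N=\frac{s^0-s^N}N. \tag{3.5}$$

With the starting point $s^0=0$, the right side is $-\frac N2\|\bar d_N\|^2$. Proposition 3.2 then gives

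$$\|\bar s_N\|+\tfrac N2\|\bar d_N\|^2\le M(1+\|\bar d_N\|).$$

Hence $\bar d_N\to0$ and $\{\bar s_N\}$ is bounded. Since $\Gamma(\bar s_N,\bar d_N)\le0$, any weak cluster point $\bar s$ of $\{\bar s_N\}$ satisfies $\Gamma(\bar s,0)\le0$. □

For (A) we need Fenchel's duality theorem in finite dimensions [10, Theorem 31.1]. It states that if $\Theta$ and $\Lambda$ are proper convex functions on a Euclidean space and $\operatorname{ri}\operatorname{dom}\Theta$ meets $\operatorname{ri}\operatorname{dom}\Lambda$, then some $\omega$ satisfies

$$\Theta^*(-\omega)+\Lambda^*(\omega)=-\inf(\Theta+\Lambda).$$

The functions need not be closed.

**Proposition 3.4** (reduction to a quadratic endpoint cost). *Under Assumption 3.1 and* (A), *an optimal pair exists.*

**Proof.** For $c,b\in\mathbb R^{2n}$, put $\Lambda(c,b)=l(c)+l^*(b)$ and

$$\Theta(c,b)=\inf\big\{I(x)+\widetilde I(p)\ \big|\ (x(t_0),x(t_1))=c,\ (p(t_0),-p(t_1))=b\big\}.$$

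Both functions are convex. Fenchel's inequality gives $\Lambda(c,b)\ge c\cdot b$ and, after integration by parts, $\Theta(c,b)\ge-c\cdot b$. Apart from the sign of the last component, their domains are $\operatorname{dom}l\times\operatorname{dom}\widetilde l$ and $C_L\times C_{\widetilde L}$. By (A), both functions are therefore proper, and the relative interiors of their domains meet.

Since $\Theta+\Lambda\ge0$, Fenchel's theorem provides $\omega=(b',c')$ with $\Theta^*(-\omega)+\Lambda^*(\omega)\le0$. This means that

$$\Theta(c,b)+b'\cdot c+c'\cdot b\ge l(c')+l^*(b')\quad\text{for all } c,b. \tag{3.6}$$

Now replace $l$ by the quadratic function $l_0$, where

$$l_0(c)=b'\cdot c+\tfrac12|c-c'|^2,\qquad l_0^*(b)=c'\cdot(b-b')+\tfrac12|b-b'|^2 .$$

Both are finite, so (B) holds for $l_0$, and Proposition 3.3 gives an optimal pair $(x,p)$ for $L$ and $l_0$. Let $c=(x(t_0),x(t_1))$ and $b=(p(t_0),-p(t_1))$. By (3.6),

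$$\begin{aligned}0&=I(x)+\widetilde I(p)+l_0(c)+l_0^*(b)\\ &\ge\big[\,l(c')+l^*(b')-c'\cdot b'\,\big]+\tfrac12|c-c'|^2+\tfrac12|b-b'|^2 .\end{aligned}$$

The three terms in the last line are nonnegative, so all of them vanish. Thus $c=c'$, $b=b'$, and $l(c)+l^*(b)=c\cdot b=l_0(c)+l_0^*(b)$. The gap of $(x,p)$ is therefore zero for $l$ as well. □

**Theorem 3.5** (convergence of progressive decoupling [14, Theorem 3.5]). *Let $L$ and $l$ be closed proper convex functions satisfying Assumption 3.1 and either* (A) *or* (B). *Then $(P)$ and $(D)$ have solutions and equal optimal values.*

*For every $r>0$ and all $x^0,p^0\in\mathcal A$, Algorithm 2.1 generates arcs $x^k,p^k\in\mathcal A$ that converge uniformly on $[t_0,t_1]$ to a solution $\bar x$ of $(P)$ and a solution $\bar p$ of $(D)$. The derivatives $\dot x^k$ and $\dot p^k$ converge weakly in $\mathcal L^2$ to $\dot{\bar x}$ and $\dot{\bar p}$.*

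**Proof.** An optimal pair exists by Proposition 3.3 or 3.4, so Theorem 2.3 applies. □

## 4 Comparisons and extensions

A reader who takes the existence of an optimal pair as given, as [14] does on the authority of [11] and [15], needs only Section 2. That section never identifies $\Psi$ as the conjugate of $\Phi$, computes subgradients of an integral functional, or introduces a maximal monotone operator. Nor does it use Euler–Lagrange, Hamiltonian or transversality conditions. The inequality (2.3) and its equality case (2.4) suffice, and both are pointwise statements.

Section 3 replaces the appeal to [11] and [15]. Gronwall estimates and finite-dimensional duality at the endpoints also figure in that theory, but here the optimal arcs come from the algorithm itself, and one application of Fenchel's theorem delivers the primal and dual solutions together. The theory in [11] is more general than the part of it used in [14]. It allows time-dependent integrands and weaker growth, and we do not claim to reprove it in that generality.

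Uniform convergence is raised in [14, Section 4] as something that would follow from $\mathcal L^\infty$ bounds on the derivatives. Theorem 2.3 shows that such bounds are unnecessary. We make no claim of strong convergence for the derivatives. For the method of partial inverses in a general Hilbert space, strong convergence can fail [4].

Theorem 2.3 uses no growth condition. It therefore covers problems with state constraints, provided they have an optimal pair in $\mathcal A\times\mathcal A$. For other splitting methods in constrained control that alternate pointwise steps with linear boundary value problems, see [5].

The proviso can be read off from the iterates. Inequality (3.5) holds for every $r>0$ and every starting point, with no assumption beyond $L$ and $l$ being closed, proper and convex. If $\{s^k\}$ is bounded, then $\{\bar s_N\}$ is bounded, $\bar d_N\to0$, and the right side of (3.5) tends to zero. A weak cluster point of $\{\bar s_N\}$ is then an optimal pair. Together with Theorem 2.3, this shows that Algorithm 2.1 converges to an optimal pair exactly when its iterates are bounded in $\mathcal A\times\mathcal A$, and that this happens exactly when an optimal pair exists.
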